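\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\sg}[2]{\lceil #1\rfloor^{#2}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Li}{L_\infty}
\newcommand{\bo}{\bar\omega}

\begin{document}
\title{Bounded Gain and Prescribed Accuracy in Adaptive Smooth Second-Order Sliding Mode Control: A Necessary and Sufficient Condition on the Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Li, He and Gao introduced an adaptive fast smooth second-order sliding mode algorithm for a three degree-of-freedom (3-DOF) helicopter. Assuming a Lipschitz disturbance and an inequality on the four gains, they proved convergence to a neighborhood of zero that depends on the unknown Lipschitz constant. We study the same algorithm in any dimension, in continuous time and without input saturation, and show that all positive gains work. We then determine its disturbance class. The adaptive gain stays bounded and the ultimate error is at most the dead-zone width $\eps$, for every $\eps>0$, if and only if the second modulus of smoothness of the integrated disturbance tends to zero. This class contains all sums of bounded measurable and uniformly continuous signals. Outside it, inputs with bounded increments cannot achieve arbitrary accuracy, however they are generated. The modulus and its large-time limit give upper and lower estimates of the terminal gain and of the residual error. When both follow the same power law, we obtain the exact growth order of the gain of the smooth algorithm as $\eps\to0$. For disturbances in the class, the ultimate tracking errors of the helicopter obey bounds that do not depend on the disturbance.
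\end{abstract}

\begin{IEEEkeywords}
Adaptive sliding mode control, super-twisting algorithm, modulus of smoothness, disturbance observer, 3-DOF helicopter.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{small} helicopter is exposed to gusts, friction and load changes whose size and regularity are seldom known beforehand. The 3-DOF laboratory helicopter is a common benchmark for attitude controllers that must cope with such lumped disturbances. If the controller is adaptive, one needs to know which disturbances it tolerates, what accuracy it reaches, and how large its gain becomes.

The super-twisting algorithm \cite{Levant93} rejects Lipschitz disturbances with a continuous input. Linear terms that speed it up were added in \cite{MO08}, adaptive gains in \cite{STP12,Lag15}, and a continuous integrand in \cite{SSL07,HJ18}. Wang, Li, He and Gao \cite{Wang20} combined these three modifications, and Wang \cite{Wang20b} treated the vector case. Their result assumes that the gains $k_1,\dots,k_4$ and the exponent parameter $m$ satisfy
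\begin{equation}\label{old}
m^2k_3k_4>\Big(\frac{m^3k_3}{m-1}+(2m-1)^2k_1^2\Big)k_2^2,\qquad m>2 .
\end{equation}
It gives finite-time convergence for a constant disturbance. For a Lipschitz disturbance it gives a residual set that depends on the unknown Lipschitz constant. It does not assert that the adaptive gain is bounded.

Other designs prescribe the accuracy. Obeid \emph{et al.} \cite{Obeid} use a barrier function for Lipschitz disturbances. Chitour \emph{et al.} \cite{Chitour} obtain bounded gains with one controller for bounded disturbances and with another for Lipschitz ones; for more general disturbances their gain may diverge. Kashyap and Keshavan \cite{KK26} admit nonsmooth disturbances by combining a fractional-power integrand with a barrier mechanism. Dead-zone adaptation under bounded disturbances is well understood from $\lambda$-tracking \cite{IR94} and from \cite{DADS}. Fixed-gain super-twisting loops under periodic disturbances that are too fast for exact rejection are analyzed in \cite{PE22}. To our knowledge, no earlier work gives a necessary and sufficient condition on the disturbance for an adaptive super-twisting law to combine bounded gain with arbitrary accuracy, or estimates its terminal gain from both sides in terms of the individual disturbance.

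This paper does both for the algorithm of \cite{Wang20}, which is left unchanged. The contributions are as follows.
\begin{enumerate}
\item The conclusions of \cite[Proposition 1]{Wang20} hold without \eqref{old}, for all positive gains, all $m\ge2$ and all dimensions.
\item Bounded gain and ultimate accuracy $\eps$ hold for every $\eps>0$ exactly for the \emph{admissible} disturbances of Definition~\ref{def}. No method whose inputs have bounded increments reaches arbitrary accuracy on a larger class.
\item For each admissible disturbance, the terminal gain and the residual error are estimated from above and below. Up to transient terms, the gain adjusts the response time of the loop to the time scale on which the integrated disturbance departs from a straight line by about $\eps$.
\item The ultimate tracking accuracy of the unsaturated helicopter can be prescribed for all admissible disturbances. For uniformly continuous disturbances, the ultimate error of the associated observer tends to zero with $\eps$.
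\end{enumerate}
Our accuracy bounds are ultimate bounds. Barrier methods also give an invariant error bound, and some allow a time-varying uncertain input coefficient \cite{Obeid,Chitour}. We claim neither property.

The proof uses several known ideas. Splitting a signal into a smooth part and a small remainder underlies the noise analysis of \cite{Levant98}. Making this split by Steklov means, and pairing direct with converse estimates, are classical in approximation theory \cite{DL93}. Our Lyapunov function is an energy with a cross term, in the manner of \cite{MO08,Moreno09}; the latter work allows all positive gains in the unperturbed case when the two injection terms are tied by a differential relation. The main technical step here is an estimate that is uniform over all amplitudes and remains valid while the gain adapts.

Section II contains the model, the lemmas and the main proposition. Section III treats the controller and the observer. Section IV works out examples, and Section V concludes.

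Notation: $|\cdot|$ is the Euclidean norm and $\ln^+=\max\{\ln,0\}$. For $y\ne0$, $\sg{y}{a}=|y|^{a-1}y$. We put $\sg{0}{a}=0$ for $a>0$, and $\sg{0}{0}$ is the closed unit ball. Upper limits are taken as $t\to\infty$. The letter $C$ denotes positive constants that depend only on $m,k_1,\dots,k_4$. We write $a\asymp b$ if $a/b$ stays between two positive constants.

\section{Problem Formulation and Preliminaries}

\subsection{The Dynamics of the 3-DOF Helicopter}

We use the model of \cite{Wang20} for the elevation angle $\alpha$ and the pitch angle $\beta$:
\begin{equation}\label{heli}
\begin{aligned}
\ddot\alpha&=\frac{l_a}{J_\alpha}v_\alpha-\frac{m_hg_0l_a}{J_\alpha}\cos\alpha+w_\alpha,
& v_\alpha&=K_f(V_f+V_b)\cos\beta,\\
\ddot\beta&=\frac{l_h}{J_\beta}v_\beta+w_\beta,
& v_\beta&=K_f(V_f-V_b).
\end{aligned}
\end{equation}
The inertias $J_\alpha,J_\beta$, arm lengths $l_a,l_h$, mass $m_h$, gravity $g_0$ and thrust constant $K_f$ are known. The motor voltages are $V_f,V_b$, and $w_\alpha,w_\beta$ are lumped disturbances. The angles and their rates are measured. As in \cite{Wang20}, $v_\alpha,v_\beta$ are treated as unconstrained inputs. They determine the voltages whenever $\cos\beta\neq0$, which holds in the operating range.

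\begin{assumption}\label{as1}
The disturbances are locally integrable functions on $[0,\infty)$.
\end{assumption}

\begin{assumption}\label{as2}
The reference angles $\alpha_d,\beta_d$ are of class $C^2$ and are known together with their first two derivatives.
\end{assumption}

Both assumptions hold throughout. For a state-dependent disturbance, all conditions refer to the signal realized along the solution.

Section III reduces each channel to the following loop, which we study in $\mathbb R^n$. With $m\ge2$ and $p=(m-1)/m\in[1/2,1)$,
\begin{equation}\label{loop}
\begin{aligned}
\dot s&=u+w(t),\qquad u=-k_1L^p\sg{s}{p}-k_2Ls+\zeta,\\
\dot\zeta&=-k_3L^{2p}\sg{s}{2p-1}-k_4L^2s,\\
\dot L&=\begin{cases}\kappa,&|s|\ge\eps,\\0,&|s|<\eps.\end{cases}
\end{aligned}
\end{equation}
The numbers $k_1,\dots,k_4,\kappa,\eps,L(0)$ are positive. For Lipschitz $w$, the substitution $\varphi=\zeta+w$, $d=\dot w$ gives exactly the system of \cite[Proposition 1]{Wang20}.

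Solutions are taken in the sense of Filippov \cite{Fil}, so $\dot L\in[0,\kappa]$ when $|s|=\eps$. They exist for all $t\ge0$, because $L\le L(0)+\kappa t$ and the right-hand side grows at most linearly in $(s,\zeta)$. Uniqueness is not needed.

\subsection{Definitions and Lemmas}

Let $W(t)=\int_0^tw$ and $\Delta_\tau^2W(t)=W(t+2\tau)-2W(t+\tau)+W(t)$.

\begin{definition}\label{def}
Put
\[
\omega_T(h)=\sup_{t\ge T,\ 0\le\tau\le h}|\Delta^2_\tau W(t)|,\qquad
\omega=\omega_0,\qquad \bo(h)=\lim_{T\to\infty}\omega_T(h).
\]
The disturbance $w$ is \emph{admissible} if $\omega(h)\to0$ as $h\to0$.
\end{definition}

Thus $\omega$ is the second modulus of smoothness of $W$. Since $W$ is uniformly continuous on compact intervals, admissibility is equivalent to $\bo(0+)=0$. For periodic $w$ we have $\bo=\omega$. The identity $\Delta^2_\tau W(t)=\int_t^{t+\tau}[w(r+\tau)-w(r)]\,dr$ gives
\begin{equation}\label{mod}
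\omega(h)\le h\,\varpi(h),\qquad \varpi(h):=\sup_{t\ge0,\ 0\le\tau\le h}|w(t+\tau)-w(t)|.
\end{equation}
The admissible disturbances form a vector space. By \eqref{mod}, it contains all bounded measurable functions and all uniformly continuous functions. It also contains all locally integrable periodic functions, since their primitives are uniformly continuous.

\begin{definition}
The \emph{response time} of \eqref{loop} at gain $L$ and amplitude $a>0$ is
\[
h(L,a)=\big(k_1L^pa^{-1/m}+k_2L\big)^{-1}.
\]
\end{definition}

It increases with $a$, and decreases from $\infty$ to $0$ as $L$ increases. The first lemma is the classical Steklov construction \cite{DL93}.

\begin{lemma}\label{stek}
For each $h>0$ there is a $C^2$ function $Z$ such that, for all $t\ge0$,
\[
|W(t)-Z(t)|\le\omega_t(h),\qquad |\ddot Z(t)|\le\frac{9\omega_t(h)}{h^2},\qquad
|\dot Z(0)|\le\frac{|W(h)|+7\omega(h)}{h}.
\]
\end{lemma}

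\begin{IEEEproof}
Take
\[
Z(t)=\frac4{h^2}\int_0^{h/2}\!\!\int_0^{h/2}\big[2W(t+\tau_1+\tau_2)-W(t+2\tau_1+2\tau_2)\big]\,d\tau_1d\tau_2 .
\]
Then $W-Z$ is an average of $\Delta^2_{\tau_1+\tau_2}W$, and $\ddot Z=h^{-2}(8\Delta^2_{h/2}W-\Delta_h^2W)$. The last bound follows from the first two and Taylor's formula on $[0,h]$.
\end{IEEEproof}

For $r>0$ define
\[
f(r)=k_1r^p+k_2r,\quad g(r)=k_3r^{2p-1}+k_4r,\quad \ell(r)=\frac{f(r)}r,\quad H(r)=\int_0^rg,
\]
with $f(0)=H(0)=0$. Let $F(y)=k_1\sg{y}{p}+k_2y$ and $G(y)=k_3\sg{y}{2p-1}+k_4y$. Then
\[
u=\zeta-F(Ls),\qquad \dot\zeta=-LG(Ls),\qquad h(L,a)=a/f(La).
\]
The functions $f$, $g$ and $f(r)/\sqrt r$ increase, while $\ell$ and $g(r)/r$ decrease. With
$K=\max\{2k_1^2/k_3,\,2k_2^2/k_4,\,k_3/k_1^2,\,k_4/k_2^2\}\ge1$, termwise comparison gives
\begin{equation}\label{fg}
f(r)^2/K\le rg(r)\le Kf(r)^2,\qquad rg(r)/2\le H(r)\le rg(r).
\end{equation}

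\begin{lemma}\label{incr}
Let $y\ne0$ and $r=|y|$. The Jacobian $DF(y)$ is symmetric, with eigenvalues in $[\ell(r)/2,\ell(r)]$. For every $\xi\in\mathbb R^n$,
\[
|F(y+\xi)-F(y)|\le5f(|\xi|),\qquad |G(y+\xi)-G(y)|\le10K\ell(r)f(|\xi|).
\]
\end{lemma}

\begin{IEEEproof}
The radial eigenvalue of $DF$ is $f'(r)\in[\ell(r)/2,\ell(r)]$, and the others equal $\ell(r)$. In the same way $\|DG(y)\|\le g(r)/r\le K\ell(r)^2$.

Let $a=|\xi|>0$. If $r\le2a$, the first difference is at most $f(3a)+f(2a)\le5f(a)$. The second is at most $5g(a)\le5K\ell(a)f(a)$, and $\ell(a)\le\ell(r/2)\le2\ell(r)$. This covers every value of $G(0)$ when $m=2$.

If $r>2a$, all points of the segment from $y$ to $y+\xi$ have norm at least $r/2$. On that segment $\|DF\|\le\ell(a)$ and $\|DG\|\le K\ell(r/2)^2\le2K\ell(r)\ell(a)$. Multiplying by $a$ gives the claim.
\end{IEEEproof}

Let $Z$ be any $C^1$ function whose derivative is locally absolutely continuous. Along a solution of \eqref{loop}, set
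\[
\nu=W-Z,\qquad y=L(s-\nu),\qquad \varphi=\zeta+\dot Z .
\]
Then
\begin{equation}\label{yphi}
\dot y=L\big[\varphi-F(y+L\nu)\big]+\frac{\dot L}Ly,\qquad
\dot\varphi=-LG(y+L\nu)+\ddot Z .
\end{equation}
Define
\[
V=H(|y|)+\tfrac12|\varphi|^2-\frac1{4K}\langle F(y),\varphi\rangle,\qquad X=\big(f(|y|)^2+|\varphi|^2\big)^{1/2}.
\]
By \eqref{fg}, the energy $E=H(|y|)+|\varphi|^2/2$ lies between $X^2/(2K)$ and $KX^2$. The cross term has modulus at most $X^2/(8K)\le E/4$. Hence
\begin{equation}\label{VX}
X^2/(4K)\le 3E/4\le V\le2KX^2 .
\end{equation}
Put $B(\rho)=f(\rho)^2/(64K)$. Since $f(\rho)/4\le f(\rho/4)$,
\begin{equation}\label{small}
V\le B(\rho)\quad\Longrightarrow\quad |y|\le\rho/4 .
\end{equation}
We use the following constants, which are not optimized:
\[
c_0=2^{-30}K^{-6},\quad c_1=\frac{\min\{k_2,k_1^{1/p}\}}{128K^2},\quad
L_\kappa=\sqrt{3\kappa/c_1},\quad p_1=\frac{2m-3}{2m-2}.
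\]
Finally, let
\[
\Psi(V)=\frac{\ln(1+V^{1-p_1})}{1-p_1},\qquad
D(t',t)=3\ln^+\frac{\min\{L(t),L_\kappa\}}{L(t')} .
\]

\begin{lemma}\label{key}
Let $\rho(t)$ be positive, continuous and nondecreasing on $[t_0,\infty)$. Suppose that, almost everywhere on this interval,
\begin{equation}\label{hyp}
L|\nu|\le c_0\rho,\qquad |\ddot Z|\le c_0L\,\ell(\rho)f(\rho).
\end{equation}
If $t_0\le t'\le t$ and $V>B(\rho)$ on $(t',t)$, then
\begin{equation}\label{decay}
\Psi(V(t))+c_1\int_{t'}^tL\le\Psi(V(t'))+D(t',t).
\end{equation}
Moreover, for every $t\ge t_0$,
\begin{equation}\label{iss}
\Psi(V(t))\le\max\Big\{\Psi(V(t_0))-c_1\int_{t_0}^tL,\ \Psi\big(B(\rho(t))\big)\Big\}+D(t_0,t).
\end{equation}
\end{lemma}

\begin{IEEEproof}
\textbf{Step 1.} Suppose $y\neq0$. Write $\mu=1/(4K)$, and evaluate $f,g,\ell$ at $r=|y|$ unless another argument is shown. We have $\nabla_yV=G-\mu DF\varphi$ and $\nabla_\varphi V=\varphi-\mu F$. By \eqref{fg}, $fg\ge4\mu\ell f^2$. Also $2\langle DF\varphi,F\rangle\le\langle DF\varphi,\varphi\rangle+\ell f^2$. Therefore
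\begin{align*}
\langle\nabla_yV,\varphi-F\rangle-\langle\nabla_\varphi V,G\rangle
&=-(1-\mu)fg-\mu\langle DF\varphi,\varphi\rangle+\mu\langle DF\varphi,F\rangle\\
&\le-3\mu\ell f^2-\tfrac\mu4\ell|\varphi|^2+\tfrac\mu2\ell f^2
\le-\frac{\ell X^2}{16K}.
\end{align*}
Furthermore,
\[
|\nabla_yV|\le2K\ell X,\qquad|\nabla_\varphi V|\le2X,\qquad
\langle\nabla_yV,y\rangle\le rg+\mu f|\varphi|\le\tfrac94E\le3V .
\]
With \eqref{yphi} and Lemma~\ref{incr}, these bounds give, almost everywhere,
\begin{equation}\label{dV}
\dot V\le-\frac{L\ell X^2}{16K}+30KL\ell Xf(L|\nu|)+2X|\ddot Z|+3\frac{\dot L}LV .
\end{equation}

\textbf{Step 2.} Whenever $V>B(\rho)$, \eqref{VX} gives $f(\rho)\le12KX$, and so
\begin{equation}\label{nu}
f(L|\nu|)\le\sqrt{c_0}\,f(\rho)\le 2^{-11}K^{-2}X .
\end{equation}
If also $y\ne0$, then $\ell(\rho)f(\rho)\le12K\ell X$. For $r\le\rho$ this follows from $\ell(\rho)\le\ell(r)$. For $r>\rho$ it follows because $\ell f=f^2/r$ increases and $f\le X$.

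Thus the second and third terms in \eqref{dV} are each at most $L\ell X^2/(64K)$. From $k_1r^p\le X$ we get $\ell X^2\ge k_2X^2+k_1^{1/p}X^{2p_1}$. Using \eqref{VX} and $\Psi'(V)=1/(V+V^{p_1})$, we obtain
\begin{equation}\label{dPsi}
\dot V\le-2c_1L(V+V^{p_1})+3\frac{\dot L}LV,\qquad
\frac d{dt}\Psi(V)\le-2c_1L+3\frac{\dot L}L .
\end{equation}

\textbf{Step 3.} The function $V$ is not Lipschitz at $y=0$, so the integration of \eqref{dPsi} needs a justification. The function $y/L=s-\nu$ is $C^1$, with derivative $\varphi-F(y+L\nu)$. At a time when $y=0$ and $V>B(\rho)$, we have $X=|\varphi|>0$, and \eqref{nu} shows that this derivative is nonzero. Such a zero of $y$ is therefore isolated.

Each compact subinterval of $(t',t)$ thus contains finitely many zeros. Between them $V$ is locally absolutely continuous, and $V$ is continuous everywhere. Hence \eqref{dPsi} can be integrated over $[t',t]$. While $L\ge L_\kappa$ we have $3\dot L/L\le c_1L$. The integral of $3\dot L/L$ over the remaining times is $D(t',t)$. This proves \eqref{decay}.

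For \eqref{iss}, apply \eqref{decay} from the last time in $[t_0,t]$ at which $V\le B(\rho)$, or from $t_0$ if there is no such time.
\end{IEEEproof}

For $\rho=La$ with a constant $a>0$, condition \eqref{hyp} reads
\begin{equation}\label{hypa}
|\nu|\le c_0a,\qquad|\ddot Z|\le c_0\,a/h(L,a)^2,
\end{equation}
and we note that $a/h(L,a)^2\ge k_2^2L(0)^2a$.

The last lemma concerns the motion near the sliding surface. It is an instance of the input-to-state stability of homogeneous systems \cite{BPEP13}. For $\gamma_1,\gamma_2>0$ and $\sigma\in(0,1)$, let
\begin{equation}\label{z}
z(e_1,e_2)=\gamma_1\sg{e_1}{\sigma}+\gamma_2\sg{e_2}{2\sigma/(1+\sigma)} .
\end{equation}

\begin{lemma}\label{hom}
Let $s$ be a continuous scalar function with $A=\limsup|s|<\infty$. Every solution of
$\dot e_1=\eta+s$, $\dot\eta=-z(e_1,\eta+s)$ exists for all $t\ge0$ and satisfies
\[
\limsup|e_1|\le C_zA^{2/(1+\sigma)},\qquad\limsup|\eta|\le C_zA,
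\]
where $C_z$ depends only on $\gamma_1,\gamma_2,\sigma$. If $s$ vanishes after a finite time, so do $e_1$ and $\eta$.
\end{lemma}

\begin{IEEEproof}
The right-hand side grows at most linearly, so solutions are global. For $s=0$ the origin is asymptotically stable, by the invariance principle applied to $\gamma_1|e_1|^{1+\sigma}/(1+\sigma)+\eta^2/2$. With weights $2/(1+\sigma),1,1$ for $e_1,\eta,s$, the system is homogeneous of degree $k=(\sigma-1)/(\sigma+1)<0$.

Rosier's theorem \cite{Rosier} states that a continuous, homogeneous, asymptotically stable vector field has a positive definite $C^1$ Lyapunov function with negative definite derivative, homogeneous of any given degree above the largest weight. Take such a function $U(e_1,\eta)$ of degree $2$ for $s=0$. By compactness there is $\theta>0$ such that $\dot U\le-\theta$ when $U=1$ and $|s|\le\theta$. By homogeneity, $\dot U\le-\theta U^{1+k/2}$ whenever $|s|\le\theta\sqrt U$.

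It follows that $\limsup U\le(A/\theta)^2$, and that $U$ vanishes in finite time if $s$ does. Homogeneity bounds $|e_1|$ and $|\eta|$ by constant multiples of $U^{1/(1+\sigma)}$ and $\sqrt U$.
\end{IEEEproof}

\subsection{The Main Proposition}

For a solution of \eqref{loop}, write $\Li=\lim_{t\to\infty}L(t)\in(0,\infty]$ and $A=\limsup|s|$. Put $c=c_0/18$.

\begin{proposition}\label{main}
Let $n\ge1$ and $m\ge2$, and let $k_1,\dots,k_4,\kappa,\eps,L(0)$ be arbitrary positive numbers. The following statements hold for all solutions of \eqref{loop}.

(i) \emph{Fast convergence.} Let $w$ be $\delta$-Lipschitz, and put
\[
T=\frac C{L(0)}\Big[\ln\big(2+L(0)|s(0)|+|\zeta(0)+w(0)|\big)+\ln^+\frac{\sqrt\kappa}{L(0)}\Big].
\]
If $\delta=0$, then $s=\dot s=0$ on $[T,\infty)$. If $\delta>0$, then $|s|+|\dot s|$ is bounded on $[T,\infty)$ by a number independent of $s(0)$ and $\zeta(0)$.

(ii) \emph{Disturbance class.} If $w$ is admissible, then
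\begin{equation}\label{spec}
\Li<\infty\quad\text{and}\quad A\le\eps .
\end{equation}
Conversely, if for every $\eps>0$ some solution satisfies \eqref{spec}, then $w$ is admissible.

(iii) \emph{Terminal gain.} Let $L_*\ge\max\{L(0),L_\kappa\}$ be such that $h_*=h(L_*,\eps)$ satisfies $\omega(h_*)\le c\eps$. Then
\begin{equation}\label{upper}
\Li^2\le L_*^2+C\kappa\ln\frac{\Gamma L_*}{L(0)},\qquad
\Gamma=2+|\zeta(0)|+\frac{|W(h_*)|}{h_*}+L_*(|s(0)|+\eps).
\end{equation}
If $w$ is admissible, such an $L_*$ exists, and $\Li$ is large enough that
\begin{equation}\label{lower}
\bo\big(h(\Li,\eps)\big)\le(6+K)\eps .
\end{equation}

(iv) \emph{Residual error.} If $w$ is admissible and $A>0$, then
\begin{equation}\label{law}
cA\le\bo\big(h(\Li,A)\big)\le(6+K)A .
\end{equation}
For $m>2$ and any $w$, $s(t)\to0$ if and only if $\bo\equiv0$.

(v) \emph{Derivative.} If $\tau>0$ and $\varpi(\tau)<\infty$, then $\dot s=u+w$ satisfies
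\[
\limsup|u+w|\le C\big(A/\tau+\varpi(\tau)\big)\le C\big(\eps/\tau+\varpi(\tau)\big).
\]
\end{proposition}

\begin{IEEEproof}
Step 1 proves (i). Steps 2 and 3 give the upper bounds in (ii) and (iii), and Step 4 gives the converse estimates. Steps 5 and 6 complete (iv) and (v).

\textbf{Step 1.} For Lipschitz $w$ take $Z=W$, so that $\nu=0$ and $|\ddot Z|\le\delta$. By \eqref{VX} and $\Psi(V)\le C\ln(2+V)$, the constant in $T$ can be chosen so that
\[
c_1L(0)T>\Psi(V(0))+3\ln^+(L_\kappa/L(0)).
\]
If $\delta=0$, every constant $\rho>0$ satisfies \eqref{hyp}. By continuity, \eqref{decay} then holds on every interval on which $V>0$. Hence $V$ vanishes at some time before $T$. Suppose that $V(t')=0$ and $V>0$ on an interval $(t',t'')$. Since $s(t')=0$, the gain is constant near $t'$. Then \eqref{decay} gives $\Psi(V(t))<0$ for $t$ slightly above $t'$, which is impossible. So $V$ stays zero, and $s=\dot s=0$.

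If $\delta>0$, the constant $\rho=\delta/(c_0k_2^2L(0))$ satisfies \eqref{hyp}. For $t\ge T$, \eqref{iss} gives $\Psi(V)\le\Psi(B(\rho))+3\ln^+(L_\kappa/L(0))$. As $|s|\le|y|/L(0)$ and $|\dot s|\le2X$, (i) follows.

\textbf{Step 2.} To prove \eqref{upper}, we may assume that $L$ reaches $L_*$ at a first time $t_1$. Take $Z$ from Lemma~\ref{stek} with $h=h_*$. Then
\[
|\nu|\le c_0\eps,\qquad|\ddot Z|\le c_0\eps/h_*^2 .
\]
Let $a_0=\eps/(k_2L(0)h_*)^2$. Since $1/h_*\ge k_2L(0)$, we have $a_0\ge\eps$, and \eqref{hypa} holds on $[0,\infty)$ with $a=a_0$. By \eqref{iss},
\[
\Psi(V(t_1))\le\Psi\big(\max\{V(0),B(L_*a_0)\}\big)+3\ln(L_*/L(0)).
\]
We have $|y(0)|\le\Gamma$ and $\eps/h_*=f(L_*\eps)\le C\Gamma$. Lemma~\ref{stek} then gives $|\varphi(0)|\le C\Gamma$, so $V(0)\le C\Gamma^2$. Also, because $f(r)^2/r\le C(1+r)$,
\[
L_*a_0=\Big(\frac{L_*}{k_2L(0)}\Big)^2\frac{f(L_*\eps)^2}{L_*\eps}\le C\Gamma\Big(\frac{L_*}{L(0)}\Big)^2 .
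\]
Therefore $\Psi(V(t_1))\le C\ln(\Gamma L_*/L(0))$.

On $[t_1,\infty)$ we have $L\ge L_*\ge L_\kappa$. There \eqref{hypa} holds with $a=\eps$, and $D=0$. By \eqref{decay} there is a first time $t_2\ge t_1$ at which $V\le B(L\eps)$, and $c_1\int_{t_1}^{t_2}L\le\Psi(V(t_1))$. By \eqref{iss} with $t_0=t_2$, the inequality $V\le B(L\eps)$ persists. Then \eqref{small} gives $|s|\le\eps/4+c_0\eps<\eps$, so $L$ is constant after $t_2$. Hence
\[
\Li^2=L_*^2+2\int_{t_1}^{t_2}L\dot L\le L_*^2+\frac{2\kappa}{c_1}\Psi(V(t_1)),
\]
which proves \eqref{upper}.

\textbf{Step 3.} Let $w$ be admissible. Since $h(L,\eps)\to0$ as $L\to\infty$, a suitable $L_*$ exists, and $\Li<\infty$ by Step 2. The gain need not reach $L_*$, so $A\le\eps$ requires a separate argument.

Take any $h$ with $\omega(h)<\infty$ and the corresponding $Z$ of Lemma~\ref{stek}. Condition \eqref{hypa} holds on $[0,\infty)$ for a large constant $a$, so $V$ is bounded by \eqref{iss}. Thus $s-\nu$ has the bounded derivative $\varphi-F(y+L\nu)$. Since $|\nu|\le\omega(h)$ can be made arbitrarily small, $s$ is a uniform limit of Lipschitz functions. It is therefore uniformly continuous.

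The set $\{t:|s(t)|>\eps\}$ has measure at most $(\Li-L(0))/\kappa$. If $A>\eps$, uniform continuity would make this measure infinite. This proves \eqref{spec}.

\textbf{Step 4.} Let $w$ be arbitrary, and suppose that $\Li$ and $A$ are finite. Write $h_a=h(\Li,a)$. If $a>A$, then $|s|\le a$ for large $t$. For such $t$ and all $\tau\ge0$, \eqref{fg} gives
\begin{equation}\label{du}
|u(t+\tau)-u(t)|\le2f(\Li a)+\tau\Li g(\Li a)\le\frac{2a}{h_a}+\frac{Ka\tau}{h_a^2}.
\end{equation}
From $\dot s=u+w$ we have
\begin{equation}\label{ident}
\Delta_\tau^2W(t)=\Delta^2_\tau s(t)-\int_t^{t+\tau}[u(r+\tau)-u(r)]\,dr .
\end{equation}
Consequently, for all $h>0$,
\begin{equation}\label{conv}
\bo(h)\le a\Big(4+\frac{2h}{h_a}+\frac{Kh^2}{h_a^2}\Big).
\end{equation}
The right side is continuous in $a$, so \eqref{conv} holds for every positive $a\ge A$.

Under \eqref{spec}, take $a=\eps$ and let $h\to0$ to get $\bo(0+)\le4\eps$. This proves the converse in (ii). Taking $h=h_a$ with $a=\eps$ gives \eqref{lower}, and with $a=A$ it gives the upper bound in \eqref{law}.

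\textbf{Step 5.} Let $w$ be admissible and $A>0$, and suppose that $\bo(h_A)<cA$. Take $Z$ from Lemma~\ref{stek} with $h=h_A$, and let $\rho=\Li A$. For all large $t_0$ we have $\omega_{t_0}(h_A)\le cA$ and $L(t_0)\ge\Li/2$. On $[t_0,\infty)$ we then have $L|\nu|\le c_0\rho$ and
\[
|\ddot Z|\le\frac{9cA}{h_A^2}=\frac{c_0}2\Li\,\ell(\rho)f(\rho)\le c_0L\,\ell(\rho)f(\rho).
\]
By \eqref{iss}, $\limsup\Psi(V)\le\Psi(B(\rho))+3\ln(\Li/L(t_0))$. Letting $t_0\to\infty$ gives $\limsup V\le B(\rho)$, and so $\limsup|y|\le\rho/4$ by \eqref{small}. Thus $A\le A/4+cA$, a contradiction. This proves \eqref{law}.

If $\bo\equiv0$, then $w$ is admissible and \eqref{law} forces $A=0$. Conversely, if $A=0$, then $L$ is eventually constant and \eqref{conv} holds for all $a>0$. For $m>2$, both $a/h_a=f(\Li a)$ and $a/h_a^2=f(\Li a)^2/a$ tend to zero with $a$. Hence $\bo\equiv0$.

\textbf{Step 6.} If $\varpi(\tau)<\infty$, then $w$ is admissible by \eqref{mod}. For $0<\theta\le\tau$,
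\[
\theta\,(u+w)(t)=s(t+\theta)-s(t)-\int_0^\theta\big[(u+w)(t+r)-(u+w)(t)\big]dr .
\]
Together with \eqref{du}, this gives for every $a>A$
\[
\limsup|u+w|\le\frac{2a}\theta+\frac{2a}{h_a}+\frac{Ka\theta}{h_a^2}+\varpi(\tau).
\]
If $A=0$, let $a\to0$ and then $\theta\to0$. Since $a/h_a\to0$ and $a/h_a^2$ stays bounded, only $\varpi(\tau)$ remains.

If $A>0$, let $a\downarrow A$ and choose $\theta=\min\{\tau,h_A\}$. The bound is then at most $(4+K)A/\theta+\varpi(\tau)$. When $\theta=h_A$, \eqref{law} and \eqref{mod} give $A/\theta\le\varpi(\tau)/c$. This proves (v).
\end{IEEEproof}

For power-law moduli, the two estimates in (iii) have the same order.

\begin{corollary}\label{rate}
Let $0<\lambda\le2$ and $\lambda<m$, and put
\[
\chi=\min\Big\{\frac1\lambda,\ \frac{m-\lambda}{\lambda(m-1)}\Big\}.
\]
Fix $w$, the initial state and all parameters except $\eps$. If $\omega(h)\le\delta h^\lambda$ for some $\delta>0$ and all small $h$, then $\Li=O(\eps^{-\chi})$ as $\eps\to0$. If also $\bo(h)\ge\delta'h^\lambda$ for some $\delta'>0$ and all small $h$, then $\Li\asymp\eps^{-\chi}$.
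\end{corollary}

\begin{IEEEproof}
For fixed $b>0$, the equation $h(L,\eps)=b\eps^{1/\lambda}$ reads $k_1L^p\eps^{-1/m}+k_2L=\eps^{-1/\lambda}/b$. Its solution satisfies $L\asymp\eps^{-\chi}$. With $b=(c/\delta)^{1/\lambda}$ and small $\eps$, this solution is a valid $L_*$, and the logarithm in \eqref{upper} is $O(\ln(1/\eps))$. This gives the upper bound. Since $\bo$ is nondecreasing, \eqref{lower} gives $h(\Li,\eps)\le((6+K)\eps/\delta')^{1/\lambda}$ for small $\eps$, which gives the lower bound.
\end{IEEEproof}

The necessity of admissibility is not specific to \eqref{loop}. Say that a locally integrable input $u$ has \emph{bounded increments} if $\sup_{t\ge0,\,0\le\tau\le1}|u(t+\tau)-u(t)|<\infty$. This holds whenever $u$ is a bounded term plus the integral of a bounded term. In particular, it holds for super-twisting laws whose gains and sliding variable are bounded.

\begin{proposition}\label{univ}
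Let $u$ be any input with bounded increments, causal or not, and let $\dot s=u+w$. Then $\limsup|s|\ge\bo(0+)/4$. Hence, if such inputs can achieve every positive ultimate accuracy against $w$, then \eqref{loop} does so as well, with bounded gain.
\end{proposition}

\begin{IEEEproof}
If $M$ bounds the increments, \eqref{ident} gives $\bo(h)\le4\limsup|s|+Mh$ for $h\le1$. Let $h\to0$, and apply Proposition~\ref{main}(ii) for the second assertion.
\end{IEEEproof}

\begin{remark}
An unknown constant input coefficient $b>0$, as in $\dot s=bu+w$, only replaces $k_i$ by $bk_i$ and $\zeta$ by $b\zeta$. Proposition~\ref{main} therefore applies for every $b$, with constants depending on $b$. By contrast, \eqref{old} fails for large $b$.
\end{remark}

\begin{remark}
The bound \eqref{upper} does not require admissibility. Suppose that the controller measures $s$ with a locally absolutely continuous error of size at most $c\eps/8$. The measured variable obeys \eqref{loop} with a modulus at most $\omega+c\eps/2$. For admissible $w$ the gain thus remains bounded, however fast the measurement error varies.
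\end{remark}

\section{Controller and Observer Design}

We now apply Proposition~\ref{main} to the controller and the observer of \cite{Wang20}. In this section $m\ge2$, $\sigma\in(0,1)$, and all other design parameters are arbitrary positive numbers.

\subsection{System Transformation}

For the elevation channel put $e_1=\alpha-\alpha_d$, $v=v_\alpha$, $w=w_\alpha$, $b=l_a/J_\alpha$ and $q=-bm_hg_0\cos\alpha-\ddot\alpha_d$. For the pitch channel put $e_1=\beta-\beta_d$, $v=v_\beta$, $w=w_\beta$, $b=l_h/J_\beta$ and $q=-\ddot\beta_d$. In both cases \eqref{heli} becomes
\begin{equation}\label{err}
\dot e_1=e_2,\qquad\dot e_2=bv+q+w,
\end{equation}
with $b$ and $q$ known. With $z$ from \eqref{z}, the sliding variable and the control law are
\begin{equation}\label{ctrl}
s=e_2+\int_0^tz(e_1,e_2)\,d\tau,\qquad v=b^{-1}\big(u-q-z(e_1,e_2)\big),
\end{equation}
where $u$ is generated from $s$ as in \eqref{loop}. Then $\dot s=u+w$. Moreover, $e_1$ and $\eta=e_2-s$ satisfy the system of Lemma~\ref{hom}.

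\subsection{Controller with a Constant Disturbance}

\begin{theorem}\label{th1}
If $w$ is constant, the control \eqref{ctrl} brings $e_1$ and $e_2$ to zero in finite time and keeps them there.
\end{theorem}

\begin{IEEEproof}
By Proposition~\ref{main}(i), $s$ vanishes after a finite time. By Lemma~\ref{hom}, so do $e_1$ and $e_2=\eta+s$.
\end{IEEEproof}

\subsection{Controller with a Time-Varying Lumped Disturbance}

\begin{theorem}\label{th2}
If $w$ is admissible, then under \eqref{ctrl} the adaptive gain is bounded and obeys \eqref{upper} and \eqref{lower}. The tracking errors satisfy
\begin{equation}\label{track}
\limsup|e_1|\le C_z\,\eps^{2/(1+\sigma)},\qquad\limsup|e_2|\le(1+C_z)\,\eps,
\end{equation}
where $C_z$ depends only on $\gamma_1,\gamma_2,\sigma$. If $\bo\equiv0$, both errors tend to zero.

If $w$ is not admissible, every control for which $bv+q$ has bounded increments leaves $\limsup|e_2|\ge\bo(0+)/4>0$.
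\end{theorem}

\begin{IEEEproof}
Proposition~\ref{main}(ii)--(iv) gives the gain estimates and $A\le\eps$, with $A=0$ if $\bo\equiv0$. Lemma~\ref{hom} and $e_2=\eta+s$ give the bounds on the errors. The last assertion is Proposition~\ref{univ} applied to the second equation of \eqref{err}.
\end{IEEEproof}

\begin{remark}
Given a neighborhood of the origin, one can choose $\eps$ from \eqref{track} without any information on the admissible disturbance. The errors then enter that neighborhood in finite time and remain in it. The region in \cite[Theorem 2]{Wang20} is derived from a bound on $\dot s$ and depends on the Lipschitz constant of $w$. Lemma~\ref{hom} needs only a bound on $s$.
\end{remark}

\subsection{The Observer}

For any locally integrable control $v$, consider
\begin{equation}\label{obs}
\dot{\hat e}_2=bv+q+\hat w,\qquad s=e_2-\hat e_2,\qquad\hat w=-u,
\end{equation}
where $u$ is generated from this $s$ as in \eqref{loop}.

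\begin{theorem}\label{th3}
If $w$ is admissible, the gain of \eqref{obs} is bounded. If $w$ has bounded increments, then
\[
\limsup|\hat w-w|\le C\inf_{\tau>0}\big(\eps/\tau+\varpi(\tau)\big).
\]
For uniformly continuous $w$ this bound tends to zero with $\eps$. For $\delta$-Lipschitz $w$ it is at most $2C\sqrt{\delta\eps}$.
\end{theorem}

\begin{IEEEproof}
We have $\dot s=w-\hat w=u+w$, so Proposition~\ref{main}(ii) and (v) apply. For uniformly continuous $w$ take $\tau=\sqrt\eps$. For Lipschitz $w$ use $\varpi(\tau)\le\delta\tau$ and minimize over $\tau$.
\end{IEEEproof}

\section{Analytical Examples}

The conclusions in this section are consequences of the results above, not simulations. We take $n=1$, $m=3$ and $\sigma=0.6$, as in \cite{Wang20}.

\subsection{Example I: Constant Disturbance}

For $k_1=k_2=k_3=k_4=1$, condition \eqref{old} would require $9>38.5$. Theorem~\ref{th1} nevertheless gives exact tracking in finite time.

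\subsection{Example II: Sinusoidal Disturbance}

The second experiment of \cite{Wang20} uses $w=0.2\sin t$. Here $\omega(h)=\bo(h)=0.8\sin^2(h/2)$ for $h\le\pi$. Corollary~\ref{rate} gives $\Li\asymp\eps^{-1/4}$ as $\eps\to0$. By Theorems~\ref{th2} and \ref{th3}, the ultimate angle error is $O(\eps^{5/4})$ and the ultimate observer error is $O(\eps^{1/2})$.

\subsection{Example III: Non-Lipschitz Disturbances}

For the switching load $w=\operatorname{sign}(\sin t)$, we have $\omega(h)=\bo(h)=2h$ for small $h$. The bounds \eqref{track} hold unchanged, and $\Li\asymp\eps^{-1}$. More generally, $W=|\sin t|^\lambda$ has $\omega(h)=\bo(h)\asymp h^\lambda$ for $0<\lambda\le2$ and small $h$. Hence every rate in Corollary~\ref{rate} is attained.

For $w=\sqrt t+\sin t^2$, neither $w$ nor $\dot w$ is bounded. The increments of $\sqrt t$ tend to zero and $\int_0^t\sin r^2\,dr$ converges, so $\bo\equiv0$. For each fixed $\eps$, the tracking errors tend to zero with bounded gain.

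For $w=t\sin t^2$, we have $W=(1-\cos t^2)/2$ and $\bo(h)=2$ for every $h>0$. By Proposition~\ref{univ}, every input with bounded increments leaves $\limsup|s|\ge1/2$.

\section{Conclusion}

The adaptive fast smooth second-order sliding mode algorithm needs no relation among its positive gains and no bound on the derivative of the disturbance. It achieves every prescribed ultimate accuracy with bounded gain exactly when the second modulus of smoothness of the integrated disturbance tends to zero. That modulus and its large-time limit estimate the terminal gain and the residual error from both sides. For the 3-DOF helicopter, this gives ultimate tracking bounds that are the same for all admissible disturbances. The analysis is in continuous time and does not cover sampling, actuator dynamics or voltage saturation.

\end{document}
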